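# Recovering Distances from Adjacent Points: N + 1 Joint Space-Filling Curves Are Necessary and Sufficient in Dimension N ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global search methods based on several joint space-filling curves keep their trial points in sorted lists, one list per curve, and examine the points adjacent in these lists. We ask how many fixed curves ensure that, in every finite subset of the $N$-dimensional cube, any two points are connected by a chain of adjacent points whose length is at most a constant times their distance. For $N\ge2$, with the constant allowed to depend on $N$, the answer is exactly $N+1$. Earlier constructions used exponentially many orderings. The curves can be made Hölder with any prescribed exponent below $1/N$, whereas $N$ orderings fail even if they are arbitrary. More generally, $k$ orderings suffice in every metric space of Assouad dimension less than $k$. An explicit scheme with $O(N^2\log N)$ orderings of the cube attains a constant $O(N^{5/2})$.

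**Key words.** Global optimization, space-filling curves, Lipschitz constant, geometric spanners, dimension.

## 1. Introduction

A space-filling curve turns an $N$-dimensional minimization problem into a problem on an interval (Butz (1968), Strongin (1973)), but it may place close points far apart. Strongin (1992) proposed to repair this by recording each trial on several joint curves. His $L+1$ shifted curves provide close pre-images for close points that differ in one coordinate, at scales down to $2^{-L}$. Chan (1998) showed that $N+1$ shifts ($N+2$ for odd $N$) serve all pairs at all scales; see also Liao *et al.* (2001).

These results concern one pair of points at a time. The decision rules of the search, however, examine intervals between *adjacent* pre-images, and arbitrarily many trials may fall between two close pre-images. The adjacent pairs retain the metric of the trial set only if any two trials are connected by a short chain of such pairs. This property is stronger: the orderings of Chan (1998) do not have it for $N\ge4$ (Section 5).

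The only constructions known to us that guarantee it for every finite set use *locality-sensitive orderings*. Chan *et al.* (2020) obtain chains at most $1+\varepsilon$ times longer than the distance from $O_N(\varepsilon^{-N}\log(1/\varepsilon))$ orderings. Gao and Har-Peled (2024) reduce the exponent to $N-1$, and Filtser and Le (2022) treat doubling metric spaces. In all these constructions the number of orderings is exponential in the dimension, even for a fixed $\varepsilon$.

Here we allow a constant factor depending on $N$ and find the exact number. We prove that $N+1$ curves suffice, as a case of a theorem on metric spaces (Section 3), and that $N$ orderings never suffice if $N\ge2$ (Section 4). Equivalently, $N+1$ is the least number of sorted lists whose adjacent entries determine the Lipschitz constant of arbitrary data up to a bounded factor. The curves are obtained by a probabilistic argument, their constant is very large, and their Hölder exponent is arbitrarily close to $1/N$ but not equal to it. Section 5 gives an explicit scheme in which both the number of orderings and the constant are polynomial in $N$.

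## 2. Adjacent Points in Joint Scannings

PROBLEM. Let $D=[0,1]^N$, with the Euclidean norm $\|\cdot\|$. A *scanning* is a continuous map $y^l$ of $[0,1]$ onto $D$, together with a choice of a stored pre-image $x^l(y)$ for each $y\in D$. Comparison of stored pre-images gives a linear ordering $\prec_l$ of $D$.

More generally, let $\prec_1,\dots,\prec_k$ be linear orderings of a metric space $(X,d)$. Two points of a finite set $S\subset X$ are *adjacent* in $\prec_l$ if no point of $S$ lies between them. Joining all pairs adjacent in some ordering gives a connected graph $G(S)$, the union of $k$ paths. The length of an edge is the distance between its ends.

DEFINITION. The orderings *have stretch* $T\ge1$ if, for every finite $S\subset X$ and all $y,y'\in S$, the graph $G(S)$ contains a path from $y$ to $y'$ of length at most $T\,d(y,y')$.

The orderings are fixed before $S$ is known. All degrees in $G(S)$ are at most $2k$. Inserting or deleting a point changes at most $3k$ edges, which can be found with $O(k\log|S|)$ comparisons, as in Chan *et al.* (2020).

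SLOPES. For a function $\varphi$ on a set $S$ of at least two points, put

$$L(\varphi,S)=\max\{|\varphi(y)-\varphi(y')|/d(y,y') : y,y'\in S,\ y\ne y'\}.\tag{2.1}$$

Let $L_0(\varphi,S)$ be the same maximum taken over the edges of $G(S)$ only. The orderings have stretch $T$ if and only if

$$L(\varphi,S)\le T\,L_0(\varphi,S)\quad\text{for all } S \text{ and }\varphi.\tag{2.2}$$

One direction follows by summing along a path. For the other, take as $\varphi$ the graph distance from a given point.

DIMENSION. We use the following packing condition, with constants $K\ge1$ and $s>0$.

CONDITION 1. *For $0<r\le R$, a closed ball $B(y,R)$ contains at most $K(R/r)^s$ points with mutual distances greater than $r$.*

The infimum of the admissible $s$ is the *Assouad dimension* of $X$. Subsets of $\mathbb R^N$ satisfy the condition with $s=N$ and $K=3^N$. A space in which every ball is covered by $2^s$ balls of half the radius satisfies it with $K=4^s$.

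LOCAL LEMMA. We twice apply the Lovász local lemma (see Alon and Spencer (2016)). Suppose that each of finitely many events has probability at most $\beta$ and is mutually independent of all the events except at most $\Delta$ of them, itself included. If $e\beta\Delta\le1$, then with positive probability none of them occurs.

## 3. Sufficient Number of Scannings

THEOREM 1. *Let $X$ satisfy Condition 1 and let $k>s$ be an integer. Then $X$ admits $k$ orderings with a stretch depending only on $K$, $s$ and $k$.*

COMMENT 1. Each ordering comes from its own hierarchy of cells. A cell has up to about $\delta^{-s}$ children, smaller by the factor $\delta$, and they are visited in random order. One ordering may need $\delta^{-s}$ steps to cross a cell. We show that $k$ orderings together need only about $\delta^{-s/k}$ steps, whatever the set $S$. This is less than $1/\delta$, so the losses at different scales do not accumulate.

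The hierarchies themselves (Lemma 1) are not new in substance. Their existence for $k>s$ is a form of a theorem of Le Donne and Rajala (2015), and the proof by random radii and the local lemma follows Gupta *et al.* (2003). The new part is Lemmas 2 and 3.

*Proof.* Assume for now that $\operatorname{diam}X\le1$. Let $\delta\le1/5$ be any number sufficiently small in terms of $K,s,k$, and put $r_j=\delta^j$. For $j\ge0$ choose a maximal set $V_j\subset X$ with mutual distances greater than $r_j$. It is finite, every point of $X$ is within $r_j$ of it, and $V_0$ is a single point.

LEMMA 1. *For each $j$ there are maps $\pi_l:V_{j+1}\to V_j$, $1\le l\le k$, with $d(u,\pi_l(u))\le2r_j$, such that for every $u\in V_{j+1}$ at least one of them is constant on $V_{j+1}\cap B(u,5r_{j+1})$.*

*Proof.* Enumerate $V_j$ and choose independent radii $R_{l,v}$, $v\in V_j$, uniformly in $[r_j,2r_j]$. Let $\pi_l(u)$ be the first $v$ with $d(u,v)\le R_{l,v}$.

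If $\pi_l$ is not constant on $V_{j+1}\cap B(u,5r_{j+1})$, then $|d(u,v)-R_{l,v}|\le5r_{j+1}$ for some $v\in V_j\cap B(u,3r_j)$. This has probability at most $10\cdot3^sK\delta$, independently for different $l$.

For $w\in V_j$, let $E_w$ be the event that the assertion fails for some $u\in V_{j+1}\cap B(w,r_j)$. Its probability is at most
$$K\delta^{-s}(10\cdot3^sK\delta)^k,$$
which tends to zero with $\delta$ because $k>s$. The event depends only on the radii with $v\in B(w,4r_j)$. Hence the local lemma applies with $\Delta=8^sK$. ■

CELLS AND ATOMS. For each $y\in X$ and each $l$, fix points $v_j^l(y)\in V_j$, $j\ge0$, such that

$$\pi_l(v^l_{j+1}(y))=v_j^l(y),\qquad d(y,v_j^l(y))\le3r_j.\tag{3.1}$$

To see that they exist, take a point of $V_n$ within $r_n$ of $y$, together with its successive images. These satisfy (3.1) up to level $n$, since $2/(1-\delta)\le3$. The sets $V_j$ are finite, so a diagonal argument gives an infinite sequence.

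An *$l$-cell of level $j$* is a non-empty set $\{y:v_j^l(y)=v\}$, and $v$ is its *centre*. Its diameter is at most $6r_j$. It is partitioned by $l$-cells of level $j+1$, its *children*. Cells with different $l$ or $j$ are regarded as different even if they coincide as sets. We have

$$d(y,y')\le r_{j+1}\ \Longrightarrow\ y \text{ and } y' \text{ lie in a common cell of level } j.\tag{3.2}$$

Indeed, take $u\in V_{j+1}$ within $r_{j+1}$ of $y$. All the points $v_{j+1}^l(y)$ and $v_{j+1}^l(y')$ lie in $B(u,5r_{j+1})$, and Lemma 1 applies.

An *atom of level $j$* is a non-empty intersection of $k$ cells of level $j$, one for each $l$. Two atoms of level $j$ are *linked* if they lie in a common cell of that level. Put

$$a=(6^sK)^k,\qquad b=K(2/\delta)^s,\qquad m=ab.$$

By Condition 1, a cell contains at most $a$ atoms of its own level and has at most $b$ children. Thus an atom is linked to at most $ka$ atoms, itself included, and it contains at most $m$ atoms of the next level.

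LADDERS. Suppose that the children of every cell have been ordered. Put

$$M=4ka^2,\qquad q=\lceil45M(4m)^{1/k}\rceil.\tag{3.3}$$

Let $P$ be an atom of level $j$. A *ladder* in $P$ is a family of $nq$ pairwise unlinked atoms of level $j+1$ inside $P$, divided into groups numbered $1,\dots,q$, each of the same size $n\ge1$.

For each $l$, these atoms lie in distinct children of the $l$-cell containing $P$. Reading their group numbers in the order of those children gives a sequence $i_1,\dots,i_{nq}$. The ladder is *smooth* if, for every $l$,

$$\sum_{\nu=2}^{nq}|i_\nu-i_{\nu-1}|\le Mnq.\tag{3.4}$$

LEMMA 2. *The children of all cells can be ordered so that no atom contains a smooth ladder.*

*Proof.* Fix $j$, and order the children of each cell of level $j$ uniformly at random, independently for different cells. Fix a ladder in $P$ and put $t=nq$. Its $k$ sequences are independent. Each is uniformly distributed over
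$$t!/(n!)^q\ge(q/e)^t$$
possibilities.

The indicator of (3.4) is at most $\exp(t-M^{-1}\sum|i_\nu-i_{\nu-1}|)$. So the number of sequences satisfying (3.4) is at most

$$q\,e^t\Big(\sum_{h\in\mathbb Z}e^{-|h|/M}\Big)^{t-1}\le2^te^t(1+2M)^t\le(6eM)^t.$$

As $6e^2<45$, the ladder is smooth with probability at most $(45M/q)^{kt}\le(4m)^{-t}$.

There are at most $m^t$ ladders of this size in $P$. Hence $P$ contains a smooth ladder with probability at most
$$\sum_{n\ge1}4^{-nq}\le2\cdot4^{-q}.$$
This event is determined by the orders chosen in the $k$ cells containing $P$. The local lemma therefore applies with $\Delta=ka\le q$. The levels are treated separately. ■

Fix such orders. Write $y\prec_l y'$ if, in the last $l$-cell containing both points, the child containing $y$ precedes the child containing $y'$. This is a linear ordering, and every $l$-cell is an interval of it.

Let $S$ be finite. To a pair adjacent in $\prec_l$ assign the *weight* $r_j$, where $j$ is the level of the last $l$-cell containing both points. A pair adjacent in several orderings gives parallel edges. Let $g(y,y')$ be the least total weight of a path from $y$ to $y'$.

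LEMMA 3. *If $y,y'\in S$ lie in a cell of level $j$, then $g(y,y')\le r_j/\delta$.*

*Proof.* For large $j$, every cell contains at most one point of $S$. We use downward induction and assume the statement for level $j+1$. Let $Q$ be a cell of level $j$ containing $y$ and $y'$.

(1) Define the *layers*

$$S_i=\{w\in S:\ 2ir_j\le g(y,w)<(2i+1)r_j\},\qquad i\ge0.$$

Points of different layers are at $g$-distance greater than $r_j$. By the induction hypothesis, no cell of level $j+1$ meets two layers.

The points of $S$ in an $l$-cell of level $j$, listed according to $\prec_l$, form a path with weights at most $r_j$. Such a path cannot step over a layer. In particular, $Q$ meets every $S_i$ with $2ir_j\le g(y,y')$. It remains to bound the number of layers meeting $Q$.

(2) For an atom $P$ of level $j$, let $n_i(P)$ be the number of atoms of level $j+1$ inside $P$ that meet $S_i$. Call $P$ a *peak* of $S_i$ if $n_i(P)\ge1$ and

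$$n_i(P')\le2n_i(P)\quad\text{for every } P' \text{ linked to } P.\tag{3.5}$$

Suppose that $S_i$ meets $Q$. Start at an atom of level $j$ in $Q$ that meets $S_i$, and move to a linked atom violating (3.5) as long as there is one. Since $n_i\le m$, we reach a peak in at most $\log_2m$ moves.

Put $\lambda=1+\log_2m$. Each move takes place inside a cell of diameter at most $6r_j$. Hence the centre of the $1$-cell containing the peak is within $6\lambda r_j$ of the centre of $Q$. Thus every layer meeting $Q$ has a peak in one fixed family of at most $aK(6\lambda)^s$ atoms.

(3) We claim that an atom $P$ is a peak of at most $\lambda q$ layers. Otherwise there are an integer $\gamma\ge0$ and $q$ layers with peak $P$ for which
$$2^\gamma\le n_i(P)<2^{\gamma+1}.$$
Call these layers *selected* and number them $1,\dots,q$ in increasing order.

For each selected layer, choose greedily $n=\lceil2^\gamma/(ka)\rceil$ pairwise unlinked atoms among those counted by $n_i(P)$. By part 1, atoms of level $j+1$ that meet different layers are also unlinked. We have obtained a ladder in $P$.

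Fix $l$, and let $Q_l$ be the $l$-cell of level $j$ containing $P$. List in order the children of $Q_l$ that meet a selected layer, and give each the number of that layer. Successive numbers differ by at most one, since the path through $S\cap Q_l$ cannot step over a layer.

The cell $Q_l$ consists of at most $a$ atoms, all linked to $P$. By (3.5), the length of the list is at most
$$qa\,2^{\gamma+2}\le4ka^2nq=Mnq.$$
So the total variation of the listed numbers is at most $Mnq$. The sequence of the ladder is a subsequence of this list, and therefore satisfies (3.4). This holds for every $l$, contrary to Lemma 2.

(4) By parts 2 and 3, the cell $Q$ meets at most
$$H=aK(6\lambda)^s\lambda q$$
layers. By part 1, $g(y,y')\le2Hr_j$. The numbers $a$ and $M$ do not depend on $\delta$, so (3.3) gives
$$H=O\big(\delta^{-s/k}\log^{s+1}(1/\delta)\big).$$
Since $k>s$, we have $2H\le1/\delta$ for all sufficiently small $\delta$. ■

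*Proof of Theorem 1.* Let $y\ne y'$ belong to $S$. If $d(y,y')>r_1$, put $j=0$. Otherwise choose $j\ge0$ with $r_{j+2}<d(y,y')\le r_{j+1}$. In either case the points share a cell of level $j$, in the second case by (3.2). Lemma 3 gives

$$g(y,y')\le\delta^{-3}d(y,y').\tag{3.6}$$

The length of an edge is at most six times its weight, so the orderings have stretch $6\delta^{-3}$. By scaling, this proves the theorem for bounded $X$.

For unbounded $X$, use the compactness of the set of all $k$-tuples of orderings in the product topology. The tuples that achieve stretch $6\delta^{-3}$ on a given finite $S$ form a closed subset. By the bounded case, any finitely many of these subsets have a common element. Hence all of them do. ■

SPACE-FILLING CURVES. For the cube, these orderings come from Hölder curves, and the chains are short even when measured on the parameter axis.

THEOREM 2. *For $N\ge2$ and $0<\alpha<1/N$ there are $N+1$ scannings of $D$ and a constant $C=C(N,\alpha)$ with the following properties:*

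1. *$\|y^l(x)-y^l(x')\|\le C|x-x'|^\alpha$ for all $l$ and all $x,x'\in[0,1]$;*
2. *any two points $y,y'$ of any finite $S\subset D$ are connected by a chain $y=w_0,\dots,w_n=y'$ in $S$, where $w_{i-1}$ and $w_i$ are adjacent on a scanning $l_i$, and*
$$\sum_{i=1}^n|x^{l_i}(w_i)-x^{l_i}(w_{i-1})|^\alpha\le C\|y-y'\|;$$
3. *for any function $\varphi$ on $S$, $|S|\ge2$, the quantity*
$$\mu=\max\Big\{\frac{|\varphi(w)-\varphi(w')|}{|x^l(w)-x^l(w')|^\alpha}:\ 1\le l\le N+1,\ \ w,w' \text{ adjacent in } \prec_l\Big\}$$
*satisfies $C^{-1}L(\varphi,S)\le\mu\le C\,L(\varphi,S)$.*

COMMENT 2. The number $\mu$ is a running estimate of the Hölder coefficient of the kind used by Strongin (1992), but computed from adjacent pairs only. Suppose that $\varphi$ has Lipschitz constant $L$ on $D$ and that some two trials, adjacent or not, exhibit a slope of at least $L/\kappa$. Then $\kappa C^2\mu$ is a valid Hölder coefficient for every $\varphi(y^l(x))$.

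Since $S$ is arbitrary, property 3 also applies to each partially computable constraint, with $S$ the set of points at which it was computed. For an approximation of (2.1) by a data structure built for the given $S$, see Har-Peled and Mendel (2006).

COMMENT 3. The curves are of Lebesgue's type (see Sagan (1994)) and do not preserve measure. We do not know whether $N+1$ curves suffice with $\alpha=1/N$. The smaller exponent need not enlarge the search: the construction covers the stored pre-images by $O(\varepsilon^{-N})$ intervals whose images have diameter at most $\varepsilon$.

*Proof.* Apply the preceding construction to $D$ with $d(y,y')=\|y-y'\|/\sqrt N$, $s=N$ and $k=N+1$. Put $\tau=\delta^{1/\alpha}$. Since $1/\alpha>N$, we may take $\delta$ so small that $(2b+1)\tau\le1$.

Fix $l$. Assign to each $l$-cell of level $j$ a closed interval of length $\tau^j$, starting with $[0,1]$. Place the intervals of its children inside it in the chosen order. Leave gaps of length at least $\tau^{j+1}$ between them and at both ends.

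Let $Y_0$ be the constant map to the point of $V_0$. Suppose that $Y_j$ equals the centre of each cell of level $j$ throughout the interval of that cell. Obtain $Y_{j+1}$ by changing $Y_j$ in the interiors of these intervals only: put the centre of each child on its interval and interpolate linearly across the gaps.

Then $Y_{j+1}$ takes values in $D$, differs from $Y_j$ by at most $2r_j$, and has Lipschitz constant at most $4r_j/\tau^{j+1}$. The maps converge uniformly to a curve $y^l$, which is within $3r_j$ of $Y_j$. If $\tau^{j+1}<|x-x'|\le\tau^j$, then

$$d(y^l(x),y^l(x'))\le6r_j+4r_j/\delta\le10\,\delta^{-2}|x-x'|^\alpha .$$

This proves property 1.

Let $x^l(y)$ be the common point of the intervals of all $l$-cells containing $y$. By (3.1), $y^l(x^l(y))=y$, and these pre-images induce $\prec_l$. For an adjacent pair $w,w'$, the number $|x^l(w)-x^l(w')|^\alpha$ does not exceed its weight. Thus (3.6) gives property 2. In property 3, the left inequality follows from property 2 and the right one from property 1. ■

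## 4. Necessary Number of Scannings

In this section $\dim$ denotes topological dimension, so that $\dim D=N$.

THEOREM 3. *Let $X$ be a compact metric space with $\dim X\ge2$. If $k$ linear orderings of $X$ have finite stretch, then $k\ge\dim X+1$.*

COMMENT 4. No continuity or measurability of the orderings is assumed. With Theorem 1, this shows that exactly $N+1$ orderings are needed for every compact subset of $\mathbb R^N$ with non-empty interior, $N\ge2$. By (2.2), any $N$ scannings of $D$ admit data whose adjacent slopes are at most $1$ and whose Lipschitz constant is arbitrarily large.

The closest earlier results concern covers of a metric by trees. Chervonenkis and Kupavskii (2027) prove that $\mathbb R^N$ needs exactly $N$ trees. The lower bound is also obtained, by removing one tree at a time, in *Euclidean Tree Covers* (2027). Our induction is of a similar kind. The additional unit for orderings comes from Lemma 4.

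*Proof.* We use the following facts about separable metric spaces (Hurewicz and Wallman (1941)).

- The dimension is at most $n$ if every point has arbitrarily small neighbourhoods whose boundaries have dimension at most $n-1$. The empty set has dimension $-1$.
- A countable union of closed sets of dimension at most $n$ has dimension at most $n$ (the sum theorem).
- $\dim(A\cup B)\le\dim A+\dim B+1$ (the addition theorem).

By the sum theorem, a compact space of dimension greater than $n$ has a non-empty closed subset all of whose non-empty relatively open subsets have dimension greater than $n$. It is obtained by deleting the union of all open sets of dimension at most $n$. We call it the *$n$-kernel*.

A *$k$-system* over a compact space $X$ consists of a set $Z$, a map $\psi:Z\to X$ with dense image, and $k$ linear orderings $\prec_l$ and bounded pseudometrics $\rho_l$ on $Z$, such that for some $T$:

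(a) $d(\psi z,\psi z')\le\rho_l(z,z')$ for every $l$;

(b) $\rho_l(z,w)\le\rho_l(z,z')$ whenever $w$ lies between $z$ and $z'$ in $\prec_l$;

(c) $\min_l\rho_l(z,z')\le T\,d(\psi z,\psi z')$.

The system is *closed* if the set of all tuples

$$(\psi z,\ \psi z',\ \rho_1(z,z'),\dots,\rho_k(z,z')),\qquad z,z'\in Z,\tag{4.1}$$

is compact. In that case $\psi$ is onto, and the restriction to $\psi^{-1}(X')$ is a closed system over any closed $X'\subset X$.

Every system yields a closed one over the same $X$. Replace $Z$ by its ultrapower along a free ultrafilter on $\mathbb N$, and define $\psi$ and $\rho_l$ as limits along that ultrafilter. The orderings remain linear, (a)–(c) persist, and the set (4.1) is replaced by its closure.

For a closed system, let $C_l$ be the set of points $y$ whose fibre $\psi^{-1}(y)$ has $\rho_l$-diameter zero.

LEMMA 4. *If the system is closed and every non-empty open subset of $X$ has dimension at least $2$, then $\dim C_l\le0$.*

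*Proof.* We omit the subscript $l$. Compactness of (4.1) gives

$$\psi z\in C,\quad \psi z_n\to\psi z\quad\Longrightarrow\quad\rho(z_n,z)\to0.\tag{4.2}$$

By (b), if $\rho(z,z')<\rho(z,w)$, then $z$ and $z'$ lie strictly on the same side of $w$. Choose $z_y\in\psi^{-1}(y)$ for each $y\in C$. It follows from (a) and (4.2) that, for any $w\in Z$, the side of $w$ on which $z_y$ lies is locally constant for $y\in C\setminus\{\psi w\}$.

Fix $y\in C$ and $\varepsilon>0$, and put
$$W=\{w\succ z_y:\ 0<\rho(z_y,w)<\varepsilon\}.$$

If $W$ is empty, let $U^+=\{u\in C:z_u\preceq z_y\}$. By (4.2), it contains all points of $C$ near $y$, so its boundary in $C$ is empty.

If $W$ is not empty, choose $w\in W$ and let $U^+=\{u\in C:z_u\prec w\}$. Since $\psi w\ne y$, this is a neighbourhood of $y$ in $C$. Its boundary is contained in $\{\psi w\}$.

Define $U^-$ in the same way for the reversed ordering. By (a) and (b), $U^+\cap U^-\subset B(y,\varepsilon)$. The boundary of this neighbourhood has at most two points, so $\dim C\le1$. In particular, $C$ has empty interior in $X$.

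We can now improve the choice of $w$. If $\psi w\in C$, then by (4.2) every $w'$ with $\psi w'$ sufficiently near $\psi w$ also belongs to $W$. Since $\psi$ is onto and $C$ has empty interior, some such $w'$ has $\psi w'\notin C$. With this choice on both sides, $U^+\cap U^-$ has empty boundary in $C$. ■

LEMMA 5. *If there is a $k$-system over $X$, then $\dim X\le\max\{1,k-1\}$.*

*Proof.* We use induction on $k$. Suppose that the bound fails. Make the system closed and replace $X$ by its $\max\{1,k-1\}$-kernel. Lemma 4 then gives $\dim C_l\le0$ for all $l$.

(1) By (c), the equivalence relations $\rho_l=0$ together cover all pairs in any fibre. If $k=1$, then $X=C_1$, a contradiction. If two equivalence relations cover all pairs of a set, then one of them has a single class. So for $k=2$ we have $X=C_1\cup C_2$ and $\dim X\le1$, again a contradiction.

(2) Let $k\ge3$. For a non-empty proper subset $J\subset\{1,\dots,k\}$ and a rational $\eta>0$, let $F(J,\eta)$ consist of the points $y$ whose fibre contains a pair $z_y,z'_y$ with

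$$\rho_l(z_y,z_y')=0\quad(l\in J),\qquad\rho_l(z_y,z_y')\ge\eta\quad(l\notin J).\tag{4.3}$$

These countably many sets are closed, and they cover $X\setminus C_k$. If each has dimension at most $k-2$, the sum and addition theorems give $\dim X\le k-1$, a contradiction. Hence one of them has a $(k-2)$-kernel $F$. Fix a pair (4.3) for each $y\in F$. Density is understood below relative to $F$.

(3) Call an index $l\notin J$ *settled* on a set $E\subset F$ if
$$\rho_l(z_y,z_u')\ge\eta/3\quad\text{for all } y,u\in E.$$
Among the somewhere dense sets $E$, choose one with the greatest number of settled indices. Let $E$ be dense in a non-empty relatively open set $U\subset F$.

If $l\notin J$ is not settled on $E$, then for each $y\in E$ the set

$$\{u\in E:\ \rho_l(z_y,z_u')<\eta/3\}\tag{4.4}$$

is nowhere dense. Indeed, any two of its points $u,v$ satisfy
$$\rho_l(z_u,z_v')\ge\rho_l(z_u,z_u')-\rho_l(z_u',z_v')\ge\eta/3.$$
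So $l$ is settled on this set, along with all the indices settled on $E$.

Choose points $y_1,y_2,\dots\in E$, one in each member of a countable base of non-empty open subsets of $U$. At each step, avoid the finitely many nowhere dense sets (4.4) given by the earlier points and the unsettled indices. The sequence is dense in $U$, and

$$\rho_l(z_{y_i},z'_{y_n})\ge\eta/3\qquad(i<n,\ l\notin J).$$

(4) Let $i<n$. If $T\,d(y_i,y_n)<\eta/3$, then the index supplied by (c) for $z_{y_i},z'_{y_n}$ belongs to $J$. By (4.3),
$$\min_{l\in J}\rho_l(z_{y_i},z_{y_n})\le T\,d(y_i,y_n).$$
For the remaining pairs the same inequality holds with a larger constant, because the $\rho_l$ are bounded.

Thus the points $z_{y_n}$ form a $|J|$-system over $\overline U$. By induction, $\dim\overline U\le\max\{1,|J|-1\}\le k-2$. This contradicts the choice of $F$. ■

*Proof of Theorem 3.* Let the orderings have stretch $T$. Take $Z=X$, with $\psi$ the identity. Let $\rho_l(y,y')$ be the diameter of the closed $\prec_l$-interval with ends $y,y'$. This is a bounded metric satisfying (a) and (b).

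Suppose that $\rho_l(y,y')>2T\,d(y,y')$ for all $l$. Then for each $l$ there is a point $w_l$ strictly between $y$ and $y'$ with $d(y,w_l)>T\,d(y,y')$. For $S=\{y,y',w_1,\dots,w_k\}$, every path from $y$ to $y'$ in $G(S)$ passes through some $w_l$ and is therefore too long.

Hence (c) holds with $2T$ in place of $T$. Lemma 5 and the assumption $\dim X\ge2$ give $\dim X\le k-1$. ■

## 5. Explicit Scheme with Polynomial Stretch

Let $N\ge2$, and let $p$ be the odd one of the numbers $N+1$, $N+2$. Put

$$c=\lceil\log_2(32pN^{3/2})\rceil,\qquad h=Nc.\tag{5.1}$$

For $0\le l<p$ and $1\le j\le h$, define an ordering $\prec_{l,j}$ of $D$ by the following rules.

*Rule 1.* Add $l/p$ to each coordinate of $y$ and divide by two. Interleave the binary digits of the $N$ resulting numbers into one sequence $\beta_1,\beta_2,\dots$, using terminating expansions where there is a choice.

*Rule 2.* For each position $i\equiv j\pmod h$ with $\beta_i=0$, complement the next $h-1$ digits.

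*Rule 3.* Compare the resulting sequences lexicographically.

Without Rule 2, these are the shifted orderings of Chan (1998).

THEOREM 4. *The $ph=O(N^2\log N)$ orderings $\prec_{l,j}$ have stretch $16pN^{3/2}$.*

COMMENT 5. With polynomially many orderings, the stretch must grow almost linearly in $N$. A greedy choice gives at least $e^{N/8}$ vertices of $D$, any two of which differ in at least $N/4$ coordinates. Their distances lie in $[\sqrt N/2,\sqrt N]$. Since the degrees in $G(S)$ are at most $2k$, any $k$ orderings with stretch $T$ satisfy
$$T\ge\frac{N}{16\ln(2k+1)}.$$

*Proof.* Fix a finite $S$ with at least two points. Let $g$ now denote the shortest-path length in $G(S)$, and let $t$ be the largest ratio $g(y,y')/\|y-y'\|$ over distinct $y,y'\in S$. Fix a pair attaining it.

(1) We first recall Chan's shifting argument. Let $\sigma$ be the power of two with
$$p\|y-y'\|_\infty<\sigma\le2p\|y-y'\|_\infty.$$
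Suppose that $\sigma\le1$. Since $p$ is odd, the shifts $l/p$ are equally spaced modulo $\sigma$. In each coordinate, therefore, the grid of step $\sigma$ separates the shifted points for at most one $l$. As $p>N$, some $l$ places both points in one dyadic cube of side $\sigma$. If $\sigma\ge2$, use the cube $[0,2)^N$ and any $l$. Fix this $l$.

(2) A *box of depth $i$* is the set of points with prescribed digits $\beta_1,\dots,\beta_i$. Its diameter is at most
$$d_i=2\sqrt N\,2^{-\lfloor i/N\rfloor}.$$
Rule 2 acts bijectively on the prefixes of each length, so boxes are intervals in every $\prec_{l,j}$. For a box $B$ meeting $S$, let $u(B)$ be the point of $S\cap B$ whose sequence $\beta$ is lexicographically least.

Let $B_0,B_1$ be the halves of a box $B$ of depth $i$, according to the digit $\beta_{i+1}$. If only one half meets $S$, it has the same representative as $B$. Otherwise $u(B)=u(B_0)$.

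In the latter case take $j\equiv i+1\pmod h$. In $\prec_{l,j}$, the last point of $S\cap B_0$ is adjacent to the first point of $S\cap B_1$. By Rule 2, these two points share their first $i+h$ digits with $u(B_0)$ and $u(B_1)$, respectively. Hence

$$g(u(B_1),u(B))\le d_i+2t\,d_{i+h}=d_i(1+2^{1-c}t).\tag{5.2}$$

(3) A sufficiently deep box containing $y$ has representative $y$, and likewise for $y'$. Ascend from these two boxes to the common cube of part 1, applying (5.2) at each depth. On either ascent, the numbers $d_i$ sum to at most $2N^{3/2}\sigma$. Therefore, by (5.1),

$$t\le8pN^{3/2}(1+2^{1-c}t)\le8pN^{3/2}+t/2.$$

Thus $t\le16pN^{3/2}$. ■

EXAMPLE. Rule 2 cannot be omitted. Let $N\ge4$ and $A=2^{N-1}$, so that $A>p$. Consider

$$S=\Big\{\sum_{i=1}^nA^{-i}\xi_i:\ \xi_i\in\{0,1\}^N\Big\}.$$

Every base-$A$ digit of $l/p$ is at most $A-2$, so adding a shift causes no carries between these digits. Suppose that two points first differ in $\xi_i$. In every coordinate where their vectors $\xi_i$ differ, the same two consecutive base-$A$ digits are compared. Without Rule 2, the first such coordinate therefore decides the comparison, whatever the shift.

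So all $p$ shifted orderings coincide on $S$. The graph $G(S)$ is a single path through $2^{nN}$ points with mutual distances at least $A^{-n}$. Its length is at least $2^n-1$, while its ends are at most $\sqrt N$ apart. These orderings place every close pair in a common small cube, yet their stretch is unbounded.
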